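\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
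\newcommand{\sP}{\mathsf{P}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}

\title{McKean--Vlasov Equations for Networks of Noisy Neurons\\
with Adaptive Edges and Infinitely Divisible Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avitabile and MacLaurin derived a McKean--Vlasov limit for neurons whose
connections solve their own stochastic differential equations. Their connectivity
obeys a law of large numbers, so the input to each neuron averages out. We
remove this requirement. The connections carry i.i.d.\ amplitudes, and we ask only
that their row sums converge in distribution, a condition that is also necessary.
This covers mean-field, spin-glass, finite-degree and heavy-tailed connectivity at
once, with no moment assumption. An edge may respond to both of its endpoints.
We assume that the interaction is bounded and continuous, that it acts in
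directions in which the neuron receives noise, that the intrinsic dynamics are
one-sided Lipschitz, and that the initial edge values are independent. On every
finite time interval, the pathwise empirical measure of the edges then converges
almost surely, and deviations are exponentially unlikely. The limit is given by the unique
solution of a McKean--Vlasov equation driven by an infinitely divisible random measure.
\end{abstract}

\section{Introduction}

In an adaptive network the edges are dynamical variables. In neuroscience they
describe transmission delays, synaptic noise and plasticity. Avitabile and
MacLaurin \cite{AM} recently studied $n$ diffusing neurons joined by diffusing
directed edges, each edge being driven by its presynaptic neuron. Their main theorem
asserts that the pathwise empirical measure of the edges converges almost surely to
the law of an autonomous McKean--Vlasov system. It rests on a graphon hypothesis,
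under which the connectivity can be replaced by its local average.

Many standard ensembles do not allow this replacement. With signed weights of size
$n^{-1/2}$, as in \cite{SCS}, the input to a neuron remains random as $n\to\infty$.
The same happens when each neuron has finitely many inputs, or when the weights have
heavy tails. In these regimes the noise and the history of individual synapses can
survive in the limit.

This paper extends the limit theorem to all of these regimes with a single proof. We
attach i.i.d.\ amplitudes $J^{jk}_n$ to the edges and assume that $\sum_kJ^{jk}_n$
converges in distribution. The limiting law $\rho$ is then infinitely divisible.
Theorem \ref{thm:main} shows that the network converges, and that its limit depends
on the amplitudes only through $\rho$. The equations of \cite{AM} correspond to a
point mass $\rho$. The theorem also lets the edges depend on the postsynaptic neuron,
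replaces Lipschitz continuity of the interaction by continuity, and gives
exponential probability bounds.

There is a price. We need the synaptic input to act in directions in which the neuron
receives noise. This holds if the diffusion matrix has a bounded inverse, as in the
application in \cite{AM}, or for a FitzHugh--Nagumo neuron with input and noise in the
voltage equation. It excludes noiseless neurons, which \cite{AM} allows. We also
take the initial edge values to be independent (see Remark \ref{rem:initial}).

The closest earlier work falls into two groups. The first concerns adaptive weights
of size $O(1/n)$. Ayi \cite{Ayi} derives a Vlasov equation for them, and Zhou
\cite{Zhou} and Cabrera-Nyst and Poyato \cite{CP} obtain path-dependent limits using
graph limit theory. Fournier and Zhou \cite{FZ} treat nonlinear noisy edges that
depend on both endpoints, with rates of convergence. These papers do not need
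nondegenerate noise, but in all of them the interaction is an average. Sparse
networks, whose limits are local, are studied in \cite{LRW,ORS}, and with dynamic edges
in \cite{Mac}.

The second group concerns static random weights at the spin-glass scale. Ben Arous
and Guionnet \cite{BG,Gui} treat Gaussian weights, and Cabana and Touboul \cite{CT}
allow the interaction to depend on both neurons. Universality under moment conditions
is studied by Dembo, Lubetzky and Zeitouni \cite{DLZ} and by Touboul \cite{Tou}.
There are non-rigorous mean-field theories for heavy-tailed weights \cite{KOT}, sparse
directed networks \cite{Metz}, and Hebbian synapses at the spin-glass scale
\cite{CA}. Arrays classified by the infinitely divisible limit of their row sums are
familiar in random matrix theory \cite{Jung}. We know of no earlier limit theorem
for adaptive stochastic edges with Gaussian or stable input, and of none, even for
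static edges, that covers every infinitely divisible law.

The coupling argument of \cite{AM} does not extend to this setting. The absolute row
sums may diverge, and the amplitudes need not have a first moment. We start instead
from the device of \cite{BG}: change measure, and average the Girsanov density over
each row of the connectivity. We also use Lindeberg's replacement method (compare
\cite{DLZ}), fixed points in total variation (compare \cite{Lac}), and conditioning
on a rare event in the spirit of \cite{Csi}. Two estimates allow us to dispense
with moments. One is a pointwise bound on the tail of the density of a row by a
mixture of other Girsanov densities (Lemma \ref{lem:tail}). Such bounds can be
multiplied over the rows. The other is a contraction estimate whose constant does not
depend on the size of the input (Lemma \ref{lem:unique}).

Section \ref{sec:model} describes the model and Section \ref{sec:results} states the
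results. Section \ref{sec:application} applies them to a ring model with synaptic
delays. Section \ref{sec:outline} reduces the results to three statements, which
are proved in Section \ref{sec:details}.

\subsection{Notation}
The time horizon $T<\infty$ is fixed. We write $\mathbb{N}_n=\{1,\dots,n\}$ and
$N=n-1$. Path spaces carry the supremum norm, and $\|\cdot\|$ is the norm of
$L^2([0,T],\R^q)$. On a Polish space, $d_W$ is the Wasserstein distance for the
metric truncated at $1$; it metrizes weak convergence, which is written $\Rightarrow$.
The quadratic Wasserstein distance is $W_2$. The relative entropy is
\[
\cR(\mu\,|\,\mu')=\sup\big\{\mu(g)-\log\mu'(e^g):\ g\text{ bounded and continuous}\big\}.
\]
Constants $C$ and $C_K$ never depend on $n$.

\section{Model Outline}\label{sec:model}

Neuron $j\in\mathbb{N}_n$ has a position $x^j$ in a compact metric space $\cE$ and a
state $u^j_t\in\R^c$. For $k\ne j$, the edge $k\mapsto j$ has a state
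$z^{jk}_t\in\R^d$ and an amplitude $J^{jk}\in\R^p$. We usually suppress the dependence on $n$.
Writing $Y^{jk}_t=(x^j,u^j_t,z^{jk}_t,x^k,u^k_t)$, the dynamics is
\begin{align}
du^j_t&=f(t,x^j,u^j_t)\,dt+\sigma(t,x^j,u^j_t)\big(h^j_t\,dt+dW^j_t\big),
\qquad h^j_t=\sum_{k\neq j}F(t,Y^{jk}_t)J^{jk},\label{eq:node}\\
dz^{jk}_t&=G(t,Y^{jk}_t)\,dt+\gamma(t,Y^{jk}_t)\,dW^{jk}_t.\label{eq:edge}
\end{align}
Here $W^j$ takes values in $\R^q$, $\sigma$ is a $c\times q$ matrix and $F$ is a $q\times p$
matrix. The Brownian motions $W^j,W^{jk}$, the amplitudes and the initial edge values
are all independent. We call $y^j=(x^j,u^j_0)$ the \emph{label} of neuron $j$.

\begin{hypothesis}\label{hyp:initial}
The labels are deterministic, and $\nu_n=n^{-1}\sum_j\delta_{y^j}$ converges weakly to a
probability measure $\nu$. The law of $z^{jk}_0$ is $\zeta_{y^jy^k}$, where
$(y,y')\mapsto\zeta_{yy'}\in\cP(\R^d)$ is weakly continuous.
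\end{hypothesis}

\begin{hypothesis}\label{hyp:conn}
For each $n$ the amplitudes have a common law $\rho_n$, and the law of
$\sum_{k\neq j}J^{jk}$ converges weakly to some $\rho\in\cP(\R^p)$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:coef}
The functions $f,\sigma,F,G,\gamma$ are continuous, and $F$ is bounded. Uniformly in
the remaining arguments, $\sigma$ is Lipschitz in $u$, $\gamma$ is Lipschitz in $z$, and
\[
\langle u-\bar u,f(u)-f(\bar u)\rangle\le C|u-\bar u|^2,\qquad
\langle z-\bar z,G(z)-G(\bar z)\rangle\le C|z-\bar z|^2 .
\]
\end{hypothesis}

Given the amplitudes, each $h^j$ is bounded. By Girsanov's theorem, the system therefore has
a weak solution which is unique in law (see Section \ref{sec:outline}).

We use the following classical consequences of Hypothesis \ref{hyp:conn}
\cite[Chapter 15]{Kal}. The law $\rho$ is infinitely divisible. Its characteristic
function is $e^{\psi}$, where $\psi$ is continuous, $\psi(0)=0$ and
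$|\psi(\theta)|\le C(1+|\theta|^2)$. If $J$ has law $\rho_n$, then
\begin{gather}
n\big(\E e^{i\theta\cdot J}-1\big)\to\psi(\theta)\quad\text{locally uniformly in }\theta,\label{eq:psi}\\
n\PP(|J|>K)\le\epsilon_K,\qquad
n\big|\E[J;|J|\le K]\big|+n\E\big[|J|^2;|J|\le K\big]\le C_K,\label{eq:array}
\end{gather}
where $\epsilon_K$ does not depend on $n$ and tends to $0$ as $K\to\infty$.

\begin{remark}
Here are four scalar examples. The variables $\chi$ and $g$ are independent, and $\chi$ is
Bernoulli with mean $\varphi_n$.
\begin{center}
\begin{tabular}{lll}
$J$ & assumptions & $\psi(\theta)$\\\hline
$\chi/(n\varphi_n)$ & $n\varphi_n\to\infty$ & $i\theta$\\
$\chi g/\sqrt{n\varphi_n}$ & $n\varphi_n\to\infty$, $\E g=0$, $\E g^2=1$ & $-\theta^2/2$\\
$\chi g$ & $n\varphi_n\to a<\infty$, $g$ arbitrary & $a(\E e^{i\theta g}-1)$\\
$g/n^{1/\alpha}$ & $g$ symmetric, $\PP(|g|>r)\sim r^{-\alpha}$, $0<\alpha<2$ & $-c_\alpha|\theta|^\alpha$
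\end{tabular}
\end{center}
They can be combined as coordinates of a vector amplitude. Spatial profiles enter
through $F$. A position-dependent probability of connection enters through $\zeta$, by
storing the indicator of the connection in a coordinate of $z^{jk}$ that does not evolve.
\end{remark}

\begin{remark}\label{rem:initial}
In \cite{AM} the initial values are deterministic, and their hypothesis concerns the
empirical measure of $(x^j,x^k,z^{jk}_0,u^k_0)$. This alone does not determine the limit.
Let $\cE$ be a point, $u^j_0=0$, $f=G=\gamma=0$, $\sigma=1$, $J^{jk}=1/n$, and let $F$
equal $z$ for $|z|\le1$. The arrays $z^{jk}_0=(-1)^j$ and $z^{jk}_0=(-1)^{j+k}$ have the
same limiting empirical measure. The first gives $u^j_t=W^j_t\pm t+o(1)$ and the second gives
$u^j_t=W^j_t+o(1)$. Some control of individual rows is therefore needed.
\end{remark}

\section{Main Results}\label{sec:results}

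We record a neuron by its label and its total drive,
\[
\xi^j=(y^j,B^j)\in\cX:=(\cE\times\R^c)\times C([0,T],\R^q),\qquad
B^j_t=W^j_t+\int_0^th^j_s\,ds .
\]
The pathwise empirical measures of the neurons and of the edges are
\[
\mu^n=\frac1n\sum_j\delta_{\xi^j},\qquad
\hat\mu^n=\frac1{nN}\sum_{j\ne k}\delta_{Y^{jk}} .
\]
The measure studied in \cite{AM} is, up to diagonal terms, a marginal of $\hat\mu^n$.

We now specify the limit. Let $\W$ be Wiener measure on $C([0,T],\R^q)$ and put
$\lambda=\nu\otimes\W$. Let $\cP_\nu$ be the set of probability measures on $\cX$ that are
absolutely continuous with respect to $\lambda$ and have label marginal $\nu$. Let
$\omega$, with law $\sP$, denote the randomness private to one edge. It consists of a
Brownian motion $\tilde W$ and a uniform variable, which is used to draw the initial value.
For $\xi=(y,B)$ and $\xi'=(y',B')$, with $y=(x,u_0)$ and $y'=(x',u'_0)$, let
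$Y(\xi,\xi',\omega)=(x,u,z,x',u')$ solve
\begin{equation}\label{eq:pair}
\begin{aligned}
du_t&=f(t,x,u_t)dt+\sigma(t,x,u_t)dB_t,\qquad du'_t=f(t,x',u'_t)dt+\sigma(t,x',u'_t)dB'_t,\\
dz_t&=G(t,Y_t)dt+\gamma(t,Y_t)d\tilde W_t,\qquad z_0\sim\zeta_{yy'} .
\end{aligned}
\end{equation}
This is the strong solution map for independent Brownian motions $B,B',\tilde W$. Put
\[
\Phi_t(\xi,\xi',\omega)=F\big(t,Y_t(\xi,\xi',\omega)\big).
\]

For $\mu\in\cP_\nu$, let $S_\mu$ be an $\R^p$-valued random measure on the space of pairs
$(\xi',\omega)$, with independent values on disjoint sets, such that
\[
\E e^{i\theta\cdot S_\mu(A)}=\exp\big(\psi(\theta)\,(\mu\otimes\sP)(A)\big).
\]
Thus $S_\mu$ is the sum of a multiple of $\mu\otimes\sP$, a Gaussian white noise and a
compensated Poisson part. The limiting equation is
\begin{equation}\label{eq:limit}
dB_t=h_t\,dt+dW_t,\qquad h_t=\int\Phi_t(\xi,\xi',\omega)\,S_\mu(d\xi',d\omega),\qquad
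\mu=\operatorname{Law}(\xi),\quad \xi=(y,B).
\end{equation}
The integral $h$ is a non-anticipating functional of $(\xi,S_\mu)$, constructed in
Section \ref{sec:unique}. The limiting neuron then satisfies
$du_t=f\,dt+\sigma(h_t\,dt+dW_t)$.

\begin{definition}
A measure $\mu\in\cP_\nu$ is a \emph{solution} if \eqref{eq:limit} holds on some filtered
probability space on which $y\sim\nu$ and $S_\mu$ are independent and known at time $0$,
$W$ is a Brownian motion, $B$ is adapted, and $\|h\|<\infty$ almost surely.
\end{definition}

For $\mu\in\cP_\nu$, write $\hat\mu$ for the law of $Y$ under $\mu\otimes\mu\otimes\sP$.
Define also the measure $\cT\mu=\Lambda_\mu\cdot\lambda$, where
\begin{equation}\label{eq:Lambda}
\Lambda_\mu(\xi)=\E\big[L(h)\,\big|\,\xi\big],\qquad
L(h)=\exp\Big(\int_0^Th_t\cdot dB_t-\tfrac12\|h\|^2\Big).
\end{equation}
In \eqref{eq:Lambda}, $h$ is the integral in \eqref{eq:limit}, and $\xi\sim\lambda$ is independent of $S_\mu$.

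\begin{theorem}\label{thm:main}
Assume Hypotheses \ref{hyp:initial}--\ref{hyp:coef}.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:limit} has exactly one solution $\mu$.
\item[(ii)] For every $\epsilon>0$,
\[
\limsup_{n\to\infty}n^{-1}\log\PP\big(d_W(\hat\mu^n,\hat\mu)\ge\epsilon\big)<0 .
\]
Hence $d_W(\hat\mu^n,\hat\mu)\to0$ almost surely, however the networks of different
sizes are coupled. In particular this holds for almost every realization of the amplitudes.
\item[(iii)] For every closed set $\mathcal{C}\subset\cP(\cX)$,
\[
\limsup_{n\to\infty}n^{-1}\log\PP(\mu^n\in\mathcal C)\le
-\inf_{\mu'\in\mathcal C\cap\cP_\nu}\cR(\mu'\,|\,\cT\mu').
\]
\item[(iv)] Statement (ii) remains true if each $h^j_t$ in \eqref{eq:node} is replaced by
$h^j_t+r^j_t$, where $r^j$ is a non-anticipating functional of the network,
$|r^j_t|\le\delta^j_n$ for constants $\delta^j_n$, and $n^{-1}\sum_j(\delta^j_n)^2\to0$.
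\end{enumerate}
\end{theorem}

The hypothesis on the amplitudes cannot be weakened.

\begin{proposition}\label{prop:necessary}
Let the amplitudes be i.i.d.\ for each $n$. Take $c=q=p$, $f=0$, $u^j_0=0$, and let $\sigma$
and $F$ be identity matrices. If $n^{-1}\sum_j\delta_{u^j_T}$ converges in probability, then
Hypothesis \ref{hyp:conn} holds, and the limit determines $\rho$.
\end{proposition}

When $\rho$ is a point mass we recover the autonomous equations of \cite{AM}.

\begin{corollary}\label{cor:AM}
Let $\sigma$ be square with bounded inverse, and replace $\sigma h^j_t$ in \eqref{eq:node} by
\[
\frac1{n\varphi_n}\sum_{k\ne j}K^{jk}F_0(x^j,x^k,u^j_t,z^{jk}_t),
\]
with $F_0$ bounded and continuous. Let $f,\sigma,G,\gamma$ and the initial data satisfy
Hypotheses \ref{hyp:initial} and \ref{hyp:coef}, and suppose that $G,\gamma,\zeta$ do not
depend on the postsynaptic state. Assume one of the following.
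\begin{enumerate}
\item[(a)] The matrices $K^{jk}$ are deterministic and, for a continuous function $\cK$,
\[
n^{-1}\sum_j\Big(n^{-1}\sum_{k\ne j}\big|\varphi_n^{-1}K^{jk}-\cK(x^j,x^k)\big|\Big)^2\to0 .
\]
\item[(b)] $K^{jk}=\chi^{jk}\tilde K^{jk}$, where all factors are independent of each other and
of the remaining randomness, $\chi^{jk}$ is Bernoulli with mean $\varphi_n$, and
$n\varphi_n\to\infty$. The $\tilde K^{jk}$ are uniformly bounded, with a law that is a
weakly continuous function of $(x^j,x^k)$ and has mean $\cK(x^j,x^k)$.
\end{enumerate}
Then Theorem \ref{thm:main}(ii) holds, and the limiting neuron at position $x$ solves
\[
du_t=\big(f(t,x,u_t)+H_t(x,u_t)\big)dt+\sigma(t,x,u_t)dW_t,\qquad
H_t(x,v)=\int\cK(x,x')\,\E F_0(x,x',v,z_{xx',t})\,\nu(dx').
\]
Here $\nu(dx')$ is the law of the positions, and $z_{xx'}$ is an edge driven by a limiting neuron at $x'$.
\end{corollary}

Condition (a) is the form in which the graphon hypothesis is used in the proof in \cite{AM}.

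\section{Application}\label{sec:application}

We add disorder to a ring model with delay chains of the kind considered in \cite{AM}. Let
$\cE=\mathbb{T}^1\times\{E,I\}$, let all initial values vanish, and consider
\begin{align*}
du^j_t&=\Big(-u^j_t+I(t,x^j)+\sum_{k\ne j}\Big(\frac{\cK(x^j,x^k)}n
+\frac{\Sigma(x^j,x^k)\,g^{jk}}{\sqrt n}\Big)\phi(z^{jk,l}_t)\Big)dt+\sigma_0\,dW^j_t,\\
dz^{jk,r}_t&=\frac l{\tau(x^j,x^k)}\big(z^{jk,r-1}_t-z^{jk,r}_t\big)dt+\sigma_1\,dW^{jk,r}_t,
\qquad 1\le r\le l,\quad z^{jk,0}=u^k .
\end{align*}
The functions $I,\cK,\Sigma,\tau,\phi$ are continuous, $\tau>0$, $\phi$ is bounded and $\sigma_0>0$.
The $g^{jk}$ are i.i.d.\ with mean $0$ and variance $1$, and the empirical law of the positions
converges to $\nu$.

Theorem \ref{thm:main} applies with $J^{jk}=(1/n,g^{jk}/\sqrt n)$ and
$\psi(\theta)=i\theta_1-\theta_2^2/2$. The kernel $\Phi$ depends on $\xi$ only through $x$.
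The limiting neuron therefore solves
\[
du_t=\big(-u_t+I(t,x)+\eta_x(t)\big)dt+\sigma_0\,dW_t,
\]
where $\eta_x$ is a Gaussian process independent of $W$, with mean and covariance
\begin{align*}
M_x(t)&=\int\cK(x,x')\,\E\big[\phi(z^l_{xx',t})\big]\,\nu(dx'),\\
C_x(t,s)&=\int\Sigma(x,x')^2\,\E\big[\phi(z^l_{xx',t})\,\phi(z^l_{xx',s})\big]\,\nu(dx').
\end{align*}
The equations for $u$ and $z$ are linear, so these processes are Gaussian. We thus obtain a closed
neural field for their means and two-time covariances. If $\Sigma=0$, the synaptic noise only changes
the mean input. If $\Sigma\neq0$, its temporal correlations are also passed on to the neurons through $C_x$.

Now replace $g^{jk}/\sqrt n$ by the heavy-tailed amplitudes of Section \ref{sec:model}. Then
$\eta_x$ is a stable process: for $\theta\in L^2([0,T])$,
\[
\log\E\exp\Big(i\int_0^T\theta_t\big(\eta_x(t)-M_x(t)\big)dt\Big)
=-c_\alpha\int|\Sigma(x,x')|^\alpha\,\E\Big|\int_0^T\theta_t\,\phi(z^l_{xx',t})\,dt\Big|^\alpha\nu(dx').
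\]
In either case one may multiply $\phi(z^{jk,l})$ by a bounded continuous function of a Hebbian variable
$w^{jk}$, with $dw^{jk}_t=(\phi(u^j_t)\phi(u^k_t)-w^{jk}_t)dt$. The theorem still applies, and
the limiting input then depends on the past of the neuron that receives it.

\section{Proof Outline}\label{sec:outline}

We first fix a representation of the network. Under a reference measure $\PP^0_n$, let
$B=(B^j)_{j\le n}$ be independent Brownian motions, and let the \emph{rows}
$(J^{jk},\omega^{jk})_{k\ne j}$ be independent of each other and of $B$, with i.i.d.\ entries of law $\rho_n\otimes\sP$.
Put $Y^{jk}=Y(\xi^j,\xi^k,\omega^{jk})$, define $h^j$ by \eqref{eq:node}, and set
\[
L_j=\exp\Big(\int_0^Th^j_t\cdot dB^j_t-\tfrac12\|h^j\|^2\Big),\qquad
\Lambda_j=\E^0[L_j\,|\,B].
\]
Girsanov's theorem shows that $\PP_n=\big(\prod_jL_j\big)\cdot\PP^0_n$ is a weak solution of
\eqref{eq:node}--\eqref{eq:edge}. Applied in reverse, together with strong uniqueness for
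\eqref{eq:pair}, it shows that every weak solution has this law. Since $L_j$ involves only
$B$ and row $j$, the density of $B$ under $\PP_n$ is $\prod_j\Lambda_j$.

The first two lemmas concern the limiting equation.

\begin{lemma}\label{lem:map}
The map $\cT$ sends $\cP_\nu$ into itself. A measure $\mu\in\cP_\nu$ solves
\eqref{eq:limit} if and only if $\cT\mu=\mu$.
\end{lemma}

\begin{lemma}\label{lem:unique}
The map $\cT$ has at most one fixed point in $\cP_\nu$.
\end{lemma}

The next statement describes the network on any event whose probability decays at most exponentially.

\begin{proposition}\label{prop:rare}
Let $0\le\vartheta<\infty$, and let $A_n$ be events with $\PP_n(A_n)\ge e^{-(\vartheta+o(1))n}$
along a sequence of values of $n$. Then there are $\mu_*\in\cP_\nu$ and, along a subsequence,
events $A'_n\subset A_n$ of positive probability, such that
\begin{enumerate}
\item[(a)] $d_W(\mu^n,\mu_*)\to0$ uniformly on $A'_n$;
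\item[(b)] $\cR(\mu_*\,|\,\cT\mu_*)\le\vartheta$;
\item[(c)] $d_W(\hat\mu^n,\hat\mu_*)\to0$ in probability under $\PP_n(\,\cdot\,|A'_n)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:rare} with $A_n$ the whole space and $\vartheta=0$. This produces a fixed point of
$\cT$, and (i) follows from Lemmas \ref{lem:map} and \ref{lem:unique}.

If the bound in (ii) fails, the proposition applies to $A_n=\{d_W(\hat\mu^n,\hat\mu)\ge\epsilon\}$ with
$\vartheta=0$. By (b) and uniqueness, $\mu_*=\mu$. Then (c) contradicts $A'_n\subset A_n$.
Almost sure convergence follows from the Borel--Cantelli lemma, and the last assertion of (ii) from
Fubini's theorem.

In (iii), suppose that the left side equals $-\vartheta>-\infty$, and take $A_n=\{\mu^n\in\mathcal C\}$.
By (a), $\mu_*\in\mathcal C$, and (b) gives the bound.

In (iv), the perturbed law has density $D=\exp\sum_j\big(\int r^j\cdot dW^j-\frac12\|r^j\|^2\big)$ with respect to
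$\PP_n$. Its second moment is at most $\exp\big(T\sum_j(\delta^j_n)^2\big)=e^{o(n)}$. By the Cauchy--Schwarz inequality,
the perturbed probability of any event $A$ is at most $e^{o(n)}\PP_n(A)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:necessary}]
Here $u^j_T=W^j_T+T\sum_{k\neq j}J^{jk}$. The mean of the empirical measure converges weakly, and its
characteristic function is $e^{-T|\theta|^2/2}\,\E\exp\big(iT\theta\cdot\sum_{k\ne j}J^{jk}\big)$.
Divide by the Gaussian factor and apply L\'evy's continuity theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:AM}]
In case (a), take $J^{jk}=1/n$ and $F=\sigma^{-1}\cK F_0$. The difference between the two inputs
is a remainder of the kind allowed in Theorem \ref{thm:main}(iv). In case (b), take
$J^{jk}=\chi^{jk}/(n\varphi_n)$, store $\tilde K^{jk}$ in additional constant coordinates of the edge variable, and take
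$F=\sigma^{-1}\tilde KF_0$, truncated outside the range of $\tilde K$. The row sums have mean $N/n$ and variance at most
$1/(n\varphi_n)$. In both cases $\rho=\delta_1$, so $S_\mu=\mu\otimes\sP$. The edge equation does not involve the
postsynaptic state, and hence $\sigma h_t=H_t(x,u_t)$ in \eqref{eq:limit}.
\end{proof}

\section{Proof Details}\label{sec:details}

Section \ref{sec:row} studies a single row. Section \ref{sec:unique} proves Lemmas
\ref{lem:map} and \ref{lem:unique}. Section \ref{sec:rare} controls a randomly chosen neuron
under conditioning, and Section \ref{sec:ident} proves Proposition \ref{prop:rare}.

\subsection{The Input to One Neuron}\label{sec:row}

Let $\cH=\R\times L^2([0,T],\R^q)$, and let $\cV$ be the Hilbert space of linear maps from $\R^p$ to $\cH$. Define
\[
\Theta(b,h)=\exp\big(b-\tfrac12\|h\|^2\big),\qquad
V(\xi,\xi',\omega)\,a=\Big(\int_0^T(\Phi_ta)\cdot dB_t,\ \Phi a\Big),\quad a\in\R^p .
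\]
Then $V$ takes values in $\cV$, and
\begin{equation}\label{eq:Lj}
L_j=\Theta\Big(\sum_{k\ne j}V(\xi^j,\xi^k,\omega^{jk})J^{jk}\Big).
\end{equation}

\begin{lemma}\label{lem:pair}
The system \eqref{eq:pair} has a unique strong solution. Under $\W\otimes\W\otimes\sP$, the path $Y$ is
continuous in probability as a function of $(y,y')$, and $V$ is continuous in $L^2$.
There are jointly measurable versions of $Y$, $\Phi$ and $V$, with $\Phi$ predictable for the
filtration generated by the paths and the uniform variable.
\end{lemma}

\begin{proof}
The Blackwell--Dubins representation \cite{BD} realizes all laws on $\R^d$ as functions of one uniform
variable, in such a way that weak convergence implies almost sure convergence. We use it to realize $z_0$.
Equations with continuous, monotone and coercive coefficients, which may be random, have unique strong solutions
\cite[Theorem 3.1.1]{PR}. We apply this to $u$ and $u'$, and then to $z$.

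Let $y_m\to y$, let $u^m$ be the corresponding solutions, and put $\Delta=u^m-u$. It\^o's formula gives
\[
d|\Delta_t|^2\le C\big(|\Delta_t|^2+e^m_t\big)dt+dM_t,
\]
where $M$ is a local martingale and $e^m_t$ is the squared difference of the two sets of coefficients, both
evaluated at $u_t$. By continuity, $\int_0^Te^m_tdt\to0$ in probability. Stop when $|\Delta|$ reaches $\delta$
or when $\int e^m$ reaches $\epsilon$. Gronwall's inequality gives
\[
\PP\Big(\sup_{t\le T}|\Delta_t|\ge\delta\Big)\le\PP\Big(\int_0^Te^m_tdt\ge\epsilon\Big)+\PP(|\Delta_0|^2>\epsilon)+C\epsilon\delta^{-2}.
\]
So $u^m\to u$ in probability. The same argument applies to $u'$ and then to $z$. Since $F$ is bounded and continuous,
$\Phi$ is continuous in $L^2(dt\otimes\W\otimes\W\otimes\sP)$, and the It\^o isometry gives the claim for $V$.
Finally, a family that is continuous in measure in a separable parameter has a jointly measurable version.
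For $\Phi$ we apply this on the predictable $\sigma$-field.
\end{proof}

Let $\cP_2(\cV)$ be the space of laws on $\cV$ with a second moment, with the metric $W_2$. In the next two lemmas
$J_1,\dots,J_N$ are i.i.d.\ with law $\rho_n$.

\begin{lemma}\label{lem:ID}
For every $\pi\in\cP_2(\cV)$ there is a law $\rho[\pi]$ on $\cH$ with characteristic function
$\theta\mapsto\exp\int\psi(v^*\theta)\,\pi(dv)$. Let $V_{n,1},\dots,V_{n,N}$ be independent elements of $\cV$,
independent of the $J_k$, and let $\pi_n$ be the average of their laws. If $\pi_n\to\pi$ in $\cP_2(\cV)$, then
$\sum_kV_{n,k}J_k\Rightarrow\rho[\pi]$. The map $\pi\mapsto\rho[\pi]$ is continuous.
\end{lemma}

\begin{proof}
Let $s:\cV\to\cV$ be bounded and continuous, with all $s(v)$ taking values in one finite-dimensional subspace of $\cH$.
By \eqref{eq:psi},
\[
\E\exp\Big(i\Big\langle\theta,\sum_ks(V_{n,k})J_k\Big\rangle\Big)
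=\prod_k\Big(1+\frac{\E\psi(s(V_{n,k})^*\theta)+o(1)}n\Big)\to\exp\int\psi(s(v)^*\theta)\,\pi(dv),
\]
where the $o(1)$ is uniform in $k$. So these sums converge in law.

Next truncate the $J_k$ at $K$, and bound the mean and variance of the truncated sum using \eqref{eq:array}. This gives
\[
\PP\Big(\Big|\sum_k\big(V_{n,k}-s(V_{n,k})\big)J_k\Big|>\delta\Big)\le\epsilon_K+C_K\delta^{-2}\int|v-s(v)|^2\pi_n(dv).
\]
The integral converges to $\int|v-s(v)|^2\pi(dv)$, which can be made arbitrarily small by the choice of $s$.
Hence the laws of $\sum_kV_{n,k}J_k$ form a Cauchy sequence in the Prokhorov metric. Their limit has the stated characteristic
function, because $\psi$ is continuous with quadratic growth. Taking the $V_{n,k}$ i.i.d.\ with law $\pi$ proves existence of $\rho[\pi]$.
The convergence holds along any subsequence of $n$, so continuity follows by a diagonal argument.
\end{proof}

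The function $\Theta$ is unbounded, so weak convergence is not enough. The following deterministic inequality
provides uniform integrability. It requires no bound on the stochastic integrals.

\begin{lemma}\label{lem:tail}
There are numbers $\eta_M>0$, with $\eta_M\to0$ as $M\to\infty$, and probability measures $m_{n,M}$ on $(\R^p)^N$ with the following
property. Let $v_1,\dots,v_N\in\cV$ have the form $v_ka=(b_k\cdot a,\phi_ka)$, where $b_k\in\R^p$ is arbitrary and
$|\phi_{k,t}|\le\sup|F|$. Put $\ell(a)=\Theta(\sum_kv_ka_k)$ for $a=(a_1,\dots,a_N)$. Then
\[
\int\ell(a)\,\one\{\ell(a)>M\}\,\rho_n^{\otimes N}(da)\le\eta_M\int\ell(a)\,m_{n,M}(da).
\]
\end{lemma}

\begin{proof}
Write $h(a)=\sum_k\phi_ka_k$ and $w(h)=1+\|h\|^2$. Fix $K$, an index $k$, the coordinates $a_l$ with $l\ne k$, and some
$g\in L^2([0,T],\R^q)$. As a function of $a_k=\alpha$ alone,
\[
\ell(\alpha)=\ell(0)\exp\big(b\cdot\alpha-\tfrac12\|\phi_k\alpha\|^2\big)\qquad\text{for some }b\in\R^p .
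\]
On $\{|\alpha|\le K\}$, the first and second derivatives of $\alpha\mapsto w(g+\phi_k\alpha)\ell(\alpha)$ are bounded by
\[
C_K\,w(g)\,\ell(0)\,(1+|b|)^2e^{K|b|}\le C_K\,w(g)\,\ell(0)\sum_{\alpha'\in\mathcal A}e^{b\cdot\alpha'}
\le C_K\,w(g)\sum_{\alpha'\in\mathcal A}\ell(\alpha'),
\]
where $\mathcal A=\{-K-1,K+1\}^p$ and $C_K$ increases from one expression to the next. Taylor's formula at $\alpha=0$ and \eqref{eq:array} now give
\begin{equation}\label{eq:step}
\int_{|\alpha|\le K}w(g+\phi_k\alpha)\,\ell(\alpha)\,\rho_n(d\alpha)\le w(g)\int\ell(\alpha)\,\varrho(d\alpha),
\qquad\varrho=\delta_0+\frac{C_K}n\sum_{\alpha'\in\mathcal A}\delta_{\alpha'} .
\end{equation}
The measure $\varrho$ does not depend on $k$, $g$, the other coordinates or the $v_l$. Apply \eqref{eq:step} successively for
$k=N,\dots,1$, with $g=\sum_{l<k}\phi_la_l$. Since $w(0)=1$, we obtain
\begin{equation}\label{eq:dominate}
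\int_{\max_k|a_k|\le K}w(h(a))\,\ell(a)\,\rho_n^{\otimes N}(da)\le\int\ell\,d\varrho^{\otimes N},
\end{equation}
and the total mass of $\varrho^{\otimes N}$ is at most $e^{2^pC_K}$.

We split the integral in the statement into three parts.
\begin{itemize}
\item The region $\max_k|a_k|>K$ contributes the integral of $\ell$ against a measure of mass at most $\epsilon_K$.
\item The region $\max_k|a_k|\le K$, $\|h(a)\|>R$ contributes at most $R^{-2}\int\ell\,d\varrho^{\otimes N}$, by \eqref{eq:dominate}.
\item On the region $\|h(a)\|\le R$ we have $\ell(a)\one\{\ell(a)>M\}\le\ell(a)^2/M\le e^{R^2}\ell(2a)/M$.
\end{itemize}
The sum is at most the integral of $\ell$ against a measure that does not depend on the $v_k$ and has mass at most
$\epsilon_K+R^{-2}e^{2^pC_K}+e^{R^2}/M$. Choosing $K$ and then $R$, as functions of $M$, makes this tend to zero.
\end{proof}

\subsection{The Limiting Law and its Uniqueness}\label{sec:unique}

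Fix $\mu\in\cP_\nu$. To construct $S_\mu$, take a L\'evy process $(S_r)_{r\in[0,1]}$ with $S_1\sim\rho$, and a Borel map
$r\mapsto(\xi'_r,\omega_r)$ sending Lebesgue measure to $\mu\otimes\sP$. Put $S_\mu(A)=\int_0^1\one_A(\xi'_r,\omega_r)\,dS_r$.

If $v$ is a simple $\cV$-valued function with law $\pi$ under $\mu\otimes\sP$, then $\int v\,dS_\mu$ has law $\rho[\pi]$.
Since $\rho[\cdot]$ is continuous, in particular at $\delta_0$, the integral extends by limits in probability to all
$v\in L^2(\mu\otimes\sP;\cV)$, with the same description of its law.

Approximate $\Phi$ in $L^2(dt\otimes\lambda\otimes\mu\otimes\sP)$ by finite sums of terms $\phi_t(\xi)\one_A(\xi',\omega)$, with $\phi$ bounded and
predictable. The integrals of these sums against $S_\mu$ converge in probability in $L^2([0,T],\R^q)$. Their limit is the
predictable functional $h$ of \eqref{eq:limit}. The identity
\[
\int V(\xi,\cdot,\cdot)\,dS_\mu=\Big(\int_0^Th_t\cdot dB_t,\ h\Big)
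\]
holds for the approximations and passes to the limit. Let $\pi_\mu(\xi)$ be the law of $V(\xi,\cdot,\cdot)$ under $\mu\otimes\sP$.
It has a finite fourth moment for $\lambda$-almost every $\xi$, by the Burkholder inequality. We have shown that
\begin{equation}\label{eq:Lambda2}
\Lambda_\mu(\xi)=\int\Theta\,d\rho[\pi_\mu(\xi)]>0 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:map}]
Let $(\xi'_k,\omega_k,J_k)$, $k\le N$, be i.i.d.\ with law $\mu\otimes\sP\otimes\rho_n$, and put
\[
\Lambda_{\mu,n}(\xi)=\E\,\Theta\Big(\sum_kV(\xi,\xi'_k,\omega_k)J_k\Big).
\]
This is a mixture of Girsanov densities with bounded drifts, so $\Lambda_{\mu,n}\cdot\lambda\in\cP_\nu$. A superscript $M$ will indicate
that $\Theta$ is replaced by $\Theta\wedge M$. By Lemma \ref{lem:ID}, $\Lambda^M_{\mu,n}\to\Lambda^M_\mu$ boundedly and almost everywhere.
By Lemma \ref{lem:tail}, $0\le\int(\Lambda_{\mu,n}-\Lambda^M_{\mu,n})\,d\lambda\le\eta_M$. Letting $n$ and then $M$ tend to infinity gives
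\begin{equation}\label{eq:L1}
\Lambda_{\mu,n}\to\Lambda_\mu\quad\text{in }L^1(\lambda).
\end{equation}
Hence $\cT\mu\in\cP_\nu$.

In particular $\E L(h)=1$ in \eqref{eq:Lambda}. If $\cT\mu=\mu$, the change of measure with density $L(h)$ therefore produces a solution.
Conversely, suppose we are given a solution, and condition on $(y,S_\mu)$. A process whose drift is a non-anticipating functional,
square integrable almost surely both along the process and along Brownian motion, has density $L(h)$ with respect to Wiener measure
\cite[Theorem 7.7]{LS}. Averaging over $S_\mu$ gives $\mu=\cT\mu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unique}]
Let $\cG_t$ be generated by $y$ and $(B_s)_{s\le t}$, and let $|\cdot|_t$ be the total variation norm on $\cG_t$. Let $\mu,\mu'$ be fixed points.
They agree on $\cG_0$. Suppose that they agree on $\cG_t$, and put $t'=(t+\delta)\wedge T$.

Write $L_s(h)$ for the Girsanov density up to time $s$. The density of $\Lambda_{\mu,n}\cdot\lambda$ on $\cG_{t'}$ is
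$\E L_{t'}\big(\sum_k\Phi(\xi,\xi'_k,\omega_k)J_k\big)$. Change the law of the $\xi'_k$ from $\mu$ to $\mu'$ one at a time.
This expresses the difference of the two densities as a sum of $N$ terms. Each is an average of expressions
\begin{equation}\label{eq:term}
\int(\mu-\mu')(d\xi')\ L_{t'}(g)\int Z_{t'}(a)\,\rho_n(da).
\end{equation}
Here $g$ is the bounded predictable input from the other $N-1$ edges, which is held fixed along with $\omega$, and
\[
Z_s(a)=\exp\Big(\int_0^s(\Phi_ra)\cdot dW_r-\tfrac12\int_0^s|\Phi_ra|^2dr\Big),\qquad dW_r=dB_r-g_r\,dr,\quad \Phi=\Phi(\xi,\xi',\omega).
\]
We regard \eqref{eq:term} as an integral with values in $L^1(\lambda)$. The variable $Z_s(a)$ depends on $\xi'$ only through $\cG_s$.
We may therefore replace $Z_{t'}$ by $Z_{t'}-Z_t$ without changing \eqref{eq:term}, and its norm is at most
\begin{equation}\label{eq:termbound}
|\mu-\mu'|_{t'}\ \sup_{\xi'}\ \E^g\Big|\int\big(Z_{t'}(a)-Z_t(a)\big)\rho_n(da)\Big| .
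\end{equation}
The expectation $\E^g$ is under $L(g)\cdot\lambda$, which makes $W$ a Brownian motion.

Each $Z(a)$ has mean one, so $\{|a|>K\}$ contributes at most $2\epsilon_K/n$ to the expectation in \eqref{eq:termbound}. The
martingale $X_s=\int_{|a|\le K}Z_s(a)\rho_n(da)$ satisfies $dX_s=(\Phi_s\beta_s)\cdot dW_s$, where
\[
\beta_s=\int_{|a|\le K}a\,\rho_n(da)+\int_{|a|\le K}a\,\big(Z_s(a)-1\big)\rho_n(da).
\]
For $|a|\le K$ we have $\E^g(Z_s(a)-1)^2\le e^{C|a|^2}-1\le C_K|a|^2$. Minkowski's inequality and \eqref{eq:array} give
$(\E^g|\beta_s|^2)^{1/2}\le C_K/n$. Hence $\E^g|X_{t'}-X_t|\le C_K\sqrt\delta/n$. None of these constants depends on $g$.

Summing the $N$ terms and using \eqref{eq:L1}, we find that
\[
|\mu-\mu'|_{t'}=|\cT\mu-\cT\mu'|_{t'}\le\big(2\epsilon_K+C_K\sqrt\delta\big)\,|\mu-\mu'|_{t'} .
\]
Choose $K$ and then $\delta$, independently of $t$, so that the factor is less than one. Then $\mu=\mu'$ on $\cG_{t'}$, and finitely many steps reach $T$.
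\end{proof}

\subsection{Controlling the Fluctuations under Conditioning}\label{sec:rare}

Fix events $A_n$ with $\PP_n(A_n)\ge e^{-\vartheta_nn}$, where $\sup_n\vartheta_n<\infty$. Let $\Q_n$ be the law obtained by conditioning
$\PP_n$ on $A_n$ and then drawing, independently, a uniform ordered pair $(\bj,\bk)$ of distinct neurons. Write $\E_n$ for its expectation.

For $I\subset\mathbb N_n$, let $\cD_I$ consist of all mixtures, with respect to a probability measure, of stochastic exponentials
\[
\exp\sum_{j\in I}\Big(\int_0^Tg^j_t\cdot dB^j_t-\tfrac12\|g^j\|^2\Big).
\]
The $g^j$ are almost surely square integrable, and predictable for the filtration of the \emph{whole} vector $B$.
The class $\cD_I$ is convex and contains $\prod_{j\in I}\Lambda_j$. By martingale representation, it also contains every positive
function of $(B^j)_{j\in I}$ with mean one. A product of stochastic exponentials over disjoint index sets is again a stochastic exponential.
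Hence $\E^0\prod_iD_i\le1$ whenever $D_i\in\cD_{I_i}$ and the $I_i$ are disjoint.

Call $X\ge0$ \emph{admissible for $I$} if it is a function of $B$ and the rows indexed by $I$, and $\E^0[X\,|\,B]\le D$ for some
$D\in\cD_I$. Admissible variables form a convex set, which contains $L_I=\prod_{j\in I}L_j$.
Let $X_i$ be admissible for disjoint sets $I_i$. The rows are independent given $B$ under $\PP^0_n$, so
\[
\int\prod_i\frac{X_i}{L_{I_i}}\,d\PP_n=\E^0\Big[\prod_iX_i\prod_{j\notin\bigcup_iI_i}L_j\Big]\le1 .
\]
Suppose that the ratios are bounded below by a positive constant. Since $\PP_n(\cdot\,|A_n)\le e^{\vartheta_nn}\PP_n$, Jensen's inequality gives
\begin{equation}\label{eq:entropy}
\sum_i\E_n\log\frac{X_i}{L_{I_i}}\le\vartheta_nn .
\end{equation}
Finally, apply Lemma \ref{lem:tail} to \eqref{eq:Lj} and average over the $\omega^{jk}$. This shows that
\begin{equation}\label{eq:tailadm}
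\eta_M^{-1}L_j\one\{L_j>M\}\quad\text{is admissible for }\{j\}.
\end{equation}

\begin{lemma}\label{lem:tight}
There is a function $\beta$, with $\beta(R)\to0$ as $R\to\infty$, such that the following bounds hold for all $n$ and $R$.
If each $X_j$ is admissible for $\{j\}$ and each $X_{jk}$ is admissible for $\{j,k\}$, then
\begin{equation}\label{eq:tight}
\Q_n(X_\bj>R)\le\beta(R),\qquad\Q_n(X_{\bj\bk}>R)\le\beta(R).
\end{equation}
Moreover, with $\lambda_n=\nu_n\otimes\W$, every Borel function $\phi:\cX^2\to[0,1]$ satisfies
\begin{equation}\label{eq:ac}
\E_n\phi(\xi^\bj,\xi^\bk)\le\beta(R)+2R\,(\lambda_n\otimes\lambda_n)(\phi).
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:entropy} to the variables $(X_j+L_j)/2$. This gives
\[
\E_n\log(1+X_\bj/L_\bj)\le\vartheta_n+\log2 .
\]
Apply it also to $(X_{jk}+L_jL_k)/2$ along $\lfloor n/2\rfloor$ disjoint ordered pairs, and average over the choice of the pairs. This gives
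\[
\E_n\log\big(1+X_{\bj\bk}/(L_\bj L_\bk)\big)\le3\vartheta_n+\log2 .
\]
So both ratios are tight, uniformly in $n$ and in the admissible family. The first bound, applied to \eqref{eq:tailadm}, gives
$\Q_n(L_\bj>M)\le C/\log(1+1/\eta_M)$. Thus $L_\bj$ and $L_\bk$ are tight too, and \eqref{eq:tight} follows.

For \eqref{eq:ac}, let $\bar\phi(y,y')$ be the integral of $\phi$ over the two paths with respect to $\W\otimes\W$. For $\delta>0$, the variable
\[
X_{jk}=\frac{\phi(\xi^j,\xi^k)+\delta}{\bar\phi(y^j,y^k)+\delta}
\]
belongs to $\cD_{\{j,k\}}$. Splitting according to whether $X_{\bj\bk}>R$ gives
$\E_n\phi\le\beta(R)+R\,\E_n\bar\phi(y^\bj,y^\bk)+R\delta$. The labels are deterministic, so
$\E_n\bar\phi\le\frac nN(\lambda_n\otimes\lambda_n)(\phi)$. Let $\delta\to0$.
\end{proof}

\subsection{Identification of the Limit}\label{sec:ident}

\begin{proof}[Proof of Proposition \ref{prop:rare}]
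\emph{Step 1: choice of $\mu_*$.}
The measures $\lambda_n$ are tight. By \eqref{eq:ac}, so are the laws of $\xi^\bj$ under $\Q_n$. These are the mean measures of $\mu^n$,
so the laws of $\mu^n$ under $\Q_n$ are tight as well. Pass to a subsequence along which they converge, and take $\mu_*$ in the support of the limit.
Every ball around $\mu_*$ then has $\Q_n$-probability bounded away from zero for large $n$. We can therefore choose $r_n\to0$ such that
\[
A'_n=A_n\cap\{d_W(\mu^n,\mu_*)<r_n\}\qquad\text{satisfies}\qquad\PP_n(A'_n)\ge\PP_n(A_n)/n
\]
for large $n$. This proves (a).

From now on $\Q_n$ is defined by conditioning on $A'_n$, and we may take $\vartheta_n\to\vartheta$. Under $\Q_n$ we have $\xi^\bj\Rightarrow\mu_*$.
The label marginal of $\mu_*$ is $\nu$. By \eqref{eq:ac}, $\mu_*(\phi)\le\beta(R)+2R\lambda(\phi)$ for continuous $\phi:\cX\to[0,1]$.
By regularity of Borel measures, $\mu_*$ is absolutely continuous with respect to $\lambda$. Thus $\mu_*\in\cP_\nu$.

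\emph{Step 2: continuous approximations.}
Let $v$ be a Borel function from $\cX^2$ to a closed ball of a separable Hilbert space. Assume that $v$ is continuous in the labels,
as an element of $L^2(\W\otimes\W)$. We claim that there are continuous functions $v_m$, with values in the same ball, such that
\begin{equation}\label{eq:approx}
\lim_{m\to\infty}\limsup_{n\to\infty}\E_n|v-v_m|^2(\xi^\bj,\xi^\bk)=0,\qquad
\lim_{m\to\infty}\int|v-v_m|^2\,d(\mu_*\otimes\mu_*)=0 .
\end{equation}
Choose continuous $v_m\to v$ in $L^2(\lambda\otimes\lambda)$, and project them onto the ball. The second limit follows from absolute continuity.
The integral of $|v-v_m|^2$ over the two paths is a bounded continuous function of the labels. Hence
$(\lambda_n\otimes\lambda_n)(|v-v_m|^2)\to(\lambda\otimes\lambda)(|v-v_m|^2)$ as $n\to\infty$, and \eqref{eq:ac} gives the first limit.

\emph{Step 3: convergence of the row densities.}
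We show that, under $\Q_n$,
\begin{equation}\label{eq:joint}
(\xi^\bj,\Lambda_\bj)\Rightarrow\big(\xi,\Lambda_{\mu_*}(\xi)\big),\qquad\xi\sim\mu_* .
\end{equation}
Regard $V(\xi,\xi')=V(\xi,\xi',\cdot)$ as an element of $L^2(\sP;\cV)$, with norm $|\cdot|_\sP$. Let $\pi_j\in\cP_2(\cV)$ be the average over $k\ne j$
of the laws of $V(\xi^j,\xi^k,\omega)$, with $B$ fixed and $\omega\sim\sP$. Since $\Phi$ is bounded,
\[
|V|^4\le C\sum_{a\in\{-1,1\}^p}\Theta(Va).
\]
So $e_j=N^{-1}\sum_{k\ne j}|V(\xi^j,\xi^k)|_\sP^4$ is a constant multiple of an admissible variable, and $e_\bj$ is tight by \eqref{eq:tight}.

Let $V^R$ be the projection of $V$ onto the ball of radius $R$ in $L^2(\sP;\cV)$. Then $|V-V^R|_\sP^2\le|V|^4_\sP/R^2$. By Lemma \ref{lem:pair},
Step 2 applies to $V^R$. Let $V'$ be one of the resulting continuous approximations. Define $\pi'_j$ and $\pi'(\xi)$ from $V'$ in the same way as
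$\pi_j$ and $\pi_{\mu_*}(\xi)$ are defined from $V$. Coupling through the same $k$ and $\omega$ gives
\[
W_2(\pi_j,\pi'_j)^2\le\frac{2e_j}{R^2}+\frac2N\sum_{k\ne j}|V^R-V'|^2_\sP(\xi^j,\xi^k).
\]
The same inequality holds for $W_2(\pi_{\mu_*}(\xi),\pi'(\xi))^2$, with the averages over $k$ replaced by integrals against $\mu_*$.
By \eqref{eq:approx}, both distances can be made small in probability, for all large $n$, by choosing first $R$ and then $V'$.

For fixed $V'$, suppose that $\xi_n\to\xi$ and $\mu_n\Rightarrow\mu_*$. The image of $\mu_n$ under $V'(\xi_n,\cdot)$ converges weakly to the image of
$\mu_*$ under $V'(\xi,\cdot)$. It also converges in $W_2$, because $V'$ is bounded. Averaging over $\omega$ does not increase $W_2$. Together with (a), this gives
$(\xi^\bj,\pi'_\bj)\Rightarrow(\xi,\pi'(\xi))$. The approximation theorem for weak limits \cite[Theorem 3.2]{Bil} now yields
\[
(\xi^\bj,\pi_\bj)\Rightarrow\big(\xi,\pi_{\mu_*}(\xi)\big)\qquad\text{in }\cX\times\cP_2(\cV).
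\]

Put $\Lambda^M_j=\E^0[L_j\wedge M\,|\,B]$ and $\Gamma_M(\pi)=\int(\Theta\wedge M)\,d\rho[\pi]$. By \eqref{eq:Lj} and Lemma \ref{lem:ID}, $\Gamma_M$ is continuous, and
$\Lambda^M_j-\Gamma_M(\pi_j)\to0$ uniformly over all configurations with $\pi_j$ in a given compact set. Therefore
$(\xi^\bj,\Lambda^M_\bj)\Rightarrow(\xi,\Lambda^M_{\mu_*}(\xi))$. By \eqref{eq:tailadm}, $(\Lambda_j-\Lambda^M_j)/\eta_M$ is admissible, so
\[
\Q_n\big(\Lambda_\bj-\Lambda^M_\bj>\sqrt{\eta_M}\big)\le\beta\big(\eta_M^{-1/2}\big).
\]
Also $\Lambda^M_{\mu_*}$ increases to $\Lambda_{\mu_*}$, which is finite $\mu_*$-almost everywhere. Letting $M\to\infty$ proves \eqref{eq:joint}.

\emph{Step 4: the entropy bound.}
Let $\phi$ be a continuous function on $\cX$, bounded above and bounded away from zero. Put $\bar\phi(y)=\int\phi(y,B)\,\W(dB)$, which is also continuous.
For $0<s<1$, the variable
\[
X_j=L_j\Big(s+(1-s)\frac{\phi(\xi^j)}{\bar\phi(y^j)\,\Lambda_j}\Big)
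\]
is admissible, since $\E^0[X_j\,|\,B]=s\Lambda_j+(1-s)\phi(\xi^j)/\bar\phi(y^j)$. We apply \eqref{eq:entropy} and pass to the limit using \eqref{eq:joint}.
This is allowed because $\log(X_j/L_j)$ is bounded below by $\log s$ and is continuous in $(\xi^j,\Lambda_j)\in\cX\times(0,\infty)$. We obtain
\begin{equation}\label{eq:final}
\int\log\Big(s+(1-s)\frac{\phi(\xi)}{\bar\phi(y)\,\Lambda_{\mu_*}(\xi)}\Big)\mu_*(d\xi)\le\vartheta .
\end{equation}
Let $g$ be bounded and continuous. Choose functions $\phi$ as above that converge to $e^g\Lambda_{\mu_*}$ in $L^1(\lambda)$ and almost everywhere.
Along a subsequence, $\bar\phi(y)$ converges for $\nu$-almost every $y$ to $\mathcal Z(y)=\int e^g\Lambda_{\mu_*}\,d\W$.
By Lemma \ref{lem:map}, $\mathcal Z$ is bounded above and bounded away from zero. Fatou's lemma turns \eqref{eq:final} into
\[
\log(1-s)+\mu_*(g)-\int\log\mathcal Z\,d\nu\le\vartheta .
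\]
Let $s\to0$. Jensen's inequality gives $\int\log\mathcal Z\,d\nu\le\log(\cT\mu_*)(e^g)$, and taking the supremum over $g$ proves (b).

\emph{Step 5: the edges.}
Let $g$ be a continuous function of the path $Y$, with $|g|\le1$, and put $\bar g(\xi,\xi')=\int g(Y(\xi,\xi',\omega))\,\sP(d\omega)$.
Under $\PP^0_n$ the $\omega^{jk}$ are independent of each other and of $B$. Hence
\[
X_j=N\,\Big|\frac1N\sum_{k\ne j}\big(g(Y^{jk})-\bar g(\xi^j,\xi^k)\big)\Big|^2
\]
satisfies $\E^0[X_j\,|\,B]\le1$, and is admissible. Since $X_j/N\le4$, it follows from \eqref{eq:tight} that
\[
\E_n\Big|\hat\mu^n(g)-\frac1{nN}\sum_{j\ne k}\bar g(\xi^j,\xi^k)\Big|\le\E_n\sqrt{X_\bj/N}\to0 .
\]
By Lemma \ref{lem:pair}, Step 2 applies to $\bar g$. For each of its continuous approximations, the average over pairs converges to the integral against
$\mu_*\otimes\mu_*$, by (a). Thus $\hat\mu^n(g)\to(\mu_*\otimes\mu_*)(\bar g)=\hat\mu_*(g)$ in $\Q_n$-probability.
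Applying this to a countable convergence-determining family of functions $g$ proves (c).
\end{proof}

\end{document}
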